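# A Short Proof that the Deferred Revelation Auction is Credible for MHR Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

A revenue-maximizing seller has one item, and its buyers have independent values. Ferreira and Weinberg [FW20] proved that if the values are MHR and a secure commitment scheme exists, then their two-round Deferred Revelation Auction is optimal, strategyproof, and computationally credible, with a fine equal to the winner's Myerson reserve.

We reprove this theorem, in its original private-channel model, from one pointwise inequality: concealing commitments never increases a buyer's payment minus her virtual surplus.

The inequality also identifies the least fine that works. For two or more i.i.d. buyers with finite mean, continuous density, and strictly increasing virtual values, a constant fine gives computational credibility if and only if it is at least the supremum of the inverse hazard rate above the reserve.

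## 1 Introduction

We study a single-item auction whose auctioneer may cheat in any way that no individual buyer can detect. Akbarpour and Li [AL20] call an auction *credible* if such cheating never raises expected revenue. In their model, no optimal auction is at once static, strategyproof, and credible.

Ferreira and Weinberg [FW20] get around this obstacle with cryptography. In their Deferred Revelation Auction (DRA), buyers commit to bids, see each other's commitments, and then reveal. Myerson's auction is run on the revealed bids, and each unrevealed commitment costs its owner a fine, paid to the winner. The auctioneer can still invent buyers, show different commitments to different buyers, and decide what to reveal after learning every bid. The main theorem of [FW20] says that none of this is profitable when values have monotone hazard rate (MHR).

Our purpose is to give a simpler proof of that theorem. We work in the same model, with independent values and a secure commitment scheme, and we prove the following.

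- If every buyer's distribution is MHR and the fine is the winner's reserve, then DRA is optimal, strategyproof, and computationally credible (Theorem 3.1). The distributions may be different and unbounded. This is Theorem 4.1 of [FW20].
- For distributions with finite mean and strictly increasing virtual values, it is enough that the fine bound the inverse hazard rate above the reserve. For two or more i.i.d. buyers with a continuous density, no smaller constant fine works (Theorem 3.2).

### 1.1 Brief Technical Overview

If the fine exceeds every possible value, then concealing is never worthwhile and credibility is easy [FW20, Observation 4.3]. For unbounded values this argument seems unavailable. By concealing a fake bid that turned out too high, the auctioneer can rescue a sale worth up to the buyer's value $v$, and the fine is only the reserve $r$.

The easy argument does work if we keep score differently. Instead of a buyer's payment, track her *payment minus her virtual surplus*. A rescued sale now gains at most $v-\varphi(v)$, where $\varphi$ is the virtual value. This is the inverse hazard rate, and for an MHR winner it is at most $r$, however large $v$ is. So the fine cancels the gain, and revealing everything is best *in every realization*. But a buyer to whom everything is revealed faces a posted price, and at a posted price, payment minus virtual surplus has mean zero.

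### 1.2 Related Work

The proof in [FW20, Section 6] splits expected revenue according to whether some buyer beats every commitment she was shown. On that event, it constructs an auxiliary truthful auction, checks that it is feasible, and applies Myerson's lemma to it. On the complement, it applies a bound on conditional expectations of MHR variables. It then recombines the two estimates. Chitra, Ferreira, and Kulkarni [CFK24] use the same split to treat strongly regular values under public broadcast.

The closest argument to ours is that of Ganesh and Zhang [GZ25, Section 4]. They reinterpret the MHR proof one buyer at a time, bounding her expected payment separately above and below her critical bid (their Lemmas 10 and 11). They state the result for a public ledger, with collateral equal to the largest reserve. They also extend it to matroids and show that the collateral cannot be reduced in general. Essaidi, Ferreira, and Weinberg [EFW22] handle more general distributions with a different auction, whose number of rounds is bounded only in expectation.

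Our two facts about virtual values (Observation 2.1) and the threshold $\beta_i$ are also the ingredients of [FW20], and buyer-by-buyer accounting appears in [GZ25]. What we add is Lemma 4.1, which eliminates concealment before any expectation is taken. After it, there are no separate revenue estimates to prove and recombine, and no auxiliary auction to construct. The credibility proof uses no result from these papers.

### 1.3 Roadmap

Section 2 sets up the model. Section 3 defines the auction and states the results. Section 4 proves the main theorem. Section 5, which the main theorem does not need, determines the least sufficient fine.

## 2 Preliminaries

The model is that of [FW20]. We restate the parts that we use.

### 2.1 Auctions

There is one item and there are $n$ buyers with quasilinear utilities. Buyer $i$ has a private value $v_i$, drawn independently from $D_i$. She knows $v_i$ and $D_i$. The auctioneer knows $n$ and $D=\times_i D_i$. Each buyer communicates only with the auctioneer, over a private channel.

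An auction is *strategyproof* if truthful play is an ex-post Nash equilibrium when the auctioneer is honest. It is *optimal* if it maximizes expected revenue among incentive compatible, individually rational auctions.

A deviation by the auctioneer is *safe* if each buyer's messages, allocation, and payment agree with some honest execution against some set of opponents. Different buyers may be given different explanations, but the item is allocated at most once.

### 2.2 Computational Assumptions and Basic Cryptography

We assume an efficient, computationally binding, non-malleable commitment scheme $\mathsf{Commit}(b,\rho)$. We also assume it is *perfectly hiding*: for a uniformly random pad $\rho$, the law of the commitment does not depend on $b$. To *reveal* a commitment is to supply a matching pair $(b,\rho)$. A commitment that is not revealed is *concealed*.

Binding and non-malleability enter only through the next definition.

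**Definition 2.1 (Computationally Credible).** A commitment is *tied* to $(b,\rho)$ if its creator produced it by computing $\mathsf{Commit}(b,\rho)$. A deviation is *reasonable* if the auctioneer reveals a commitment only as the pair to which it is tied. An auction is *computationally credible* if, with truthful buyers, no safe and reasonable deviation has higher expected revenue than honest execution.

### 2.3 Virtual Values

Each value distribution has a CDF $F$ and a density $g$ that is positive on an open interval $V\subseteq(0,\infty)$ and zero elsewhere. For $t\in V$, the *virtual value* is
$$\varphi(t):=t-\frac{1-F(t)}{g(t)}.$$
Let $\varphi^{-1}(y):=\inf\{t\in V:\varphi(t)\ge y\}$, with $\inf\emptyset=\infty$. The *reserve* of a distribution $D_0$ is $r(D_0):=\varphi^{-1}(0)$. We write $\varphi_i$ and $r_i$ for buyer $i$, and $I(\cdot)$ for indicators.

A distribution is *MHR* if the inverse hazard rate $t-\varphi(t)$ is nonincreasing. Such a distribution has finite mean and strictly increasing $\varphi$. Every real buyer's distribution in this paper has these last two properties, and hence a finite reserve.

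We cite one theorem, and need it only for the word "optimal."

**Theorem 2.1 ([Mye81]; see also [Har13]).** For independent values with finite means and increasing virtual values, the following auction is optimal. Sell to the buyer with the highest virtual value, if it is positive, and charge her the infimum of her winning bids.

**Observation 2.1.** Let $v\leftarrow D_0$ and $r=r(D_0)$.

(a) For every price $t\ge r$, we have $\mathbb E[(t-\varphi(v))\cdot I(v>t)]=0$.

(b) If $D_0$ is MHR and $\varphi(t)\ge0$, then $t-\varphi(t)\le r$.

*Proof.* (a) Both $\mathbb E[(v-t)\cdot I(v>t)]$ and $\mathbb E[(v-\varphi(v))\cdot I(v>t)]$ equal $\int_t^\infty(1-F(s))\,ds$. The first is the tail formula for a mean, and the second is the definition of $\varphi$. Subtract.

(b) For every $s\le t$ with $\varphi(s)\ge 0$, we have $t-\varphi(t)\le s-\varphi(s)\le s$. The infimum of these $s$ is $r$. ∎

## 3 Deferred Revelation Auction

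The *score* of a bid is its ironed virtual value under the distribution attached to it. For a real buyer $i$ with her true distribution, this is just $\varphi_i$ of her bid. We need nothing about other scores except that they can be compared.

**Definition 3.1 (Deferred Revelation Auction [FW20]).** Given a nonnegative fine function $f$, the auction $\mathrm{DRA}(f)$ runs as follows.

- *First round.* Buyer $i$ sends $c_i=\mathsf{Commit}(b_i,\rho_i)$, where $b_i$ is her bid and $\rho_i$ is a random pad. The auctioneer sends every buyer the *list* of entries $(c_j,D_j,j)$. Let $n_i$ be the length of the list that $i$ receives, counting her own entry.
- *Second round.* Buyer $i$ sends $(b_i,\rho_i)$, and the auctioneer forwards these pairs to everyone.
- *Resolution.* Let $i^*$ have the highest score among the revealed bids, with ties broken by index. If this score is positive, $i^*$ wins and pays $\varphi_{i^*}^{-1}(y)$, where $y$ is the maximum of $0$ and the other revealed scores. The owner of each concealed commitment pays $i^*$ the fine $f(n_{i^*},D_{i^*})$.

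A truthful buyer bids $b_i=v_i$ and reveals. By the pricing rule, a truthful winner has $\varphi_i(v_i)>0$ and is charged at most $v_i$.

A deviating auctioneer may invent entries, drop entries, and attach false distributions, separately for each buyer. He may collect some buyers' bids before he composes another buyer's list. He may choose what to conceal after seeing all the bids. As in [FW20, Section 4], the rival entries shown to a buyer may depend on the other bids but not on her own. In particular, her own commitment is never replayed to her as a rival's.

Fix a safe, reasonable deviation, possibly randomized, and let the buyers be truthful. Let $x_i\in\{0,1\}$ indicate that buyer $i$ gets the item, and let $p_i$ be her payment net of any fines she receives. By safety, $(x_i,p_i)$ is the result of applying the resolution rule to her own list and to the bids revealed to her. Truthful buyers are never fined, so all fines come from the auctioneer, and his revenue is $\sum_i p_i$.

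We compare each buyer's outcome with what her list would have given her had nothing been concealed.

**Definition 3.2 (Full Revelation).** Delete from buyer $i$'s list any entry that is tied to no bid, since such an entry can never be revealed. Let $(x_i^\circ,p_i^\circ)$ be her outcome if all remaining entries are revealed and no fine is paid. Let $\beta_i:=\varphi_i^{-1}(y_i)$, where $y_i$ is the maximum of $0$ and the scores of her rivals in these entries.

**Observation 3.1.** Under full revelation, buyer $i$ wins at price $\beta_i$ if $v_i>\beta_i$ and loses if $v_i<\beta_i$. Moreover, $\beta_i\ge r_i$, and $\beta_i$ is independent of $v_i$.

*Proof.* The first statement is the resolution rule, as $\varphi_i$ is strictly increasing. Since $y_i\ge0$, we have $\beta_i\ge r_i$. Buyer $i$ reveals only after receiving her list. So the list, and the bids tied to her rivals' entries, are determined by $c_i$, the other buyers' values and pads, and the auctioneer's coins. By perfect hiding, these are jointly independent of $v_i$. ∎

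**Observation 3.2.** For every $f$, $\mathrm{DRA}(f)$ is optimal and strategyproof.

*Proof.* Honest execution with truthful buyers is the auction of Theorem 2.1. If everyone else follows the protocol, buyer $i$ cannot influence $\beta_i$ and receives no fine. Whatever she does, she either wins at price $\beta_i$ or has utility at most $0$. Truthful play gives her $\max\{0,v_i-\beta_i\}$, the better of the two. ∎

We can now state the main theorem.

**Theorem 3.1 ([FW20, Theorem 4.1]).** Suppose every $D_i$ is MHR, with bounded or unbounded support, and $f(m,D_i)=r(D_i)$ for all $m$. Then $\mathrm{DRA}(f)$ is optimal, strategyproof, and computationally credible.

Our proof shows that the quantity the fine must cover is
$$\kappa(D_0):=\sup\{t-\varphi(t):\ t\in V,\ \varphi(t)>0\}.$$

**Theorem 3.2.** Suppose every $D_i$ has finite mean and strictly increasing virtual values.

(a) If $f(m,D_i)\ge\kappa(D_i)$ for all $m$ and $i$, then $\mathrm{DRA}(f)$ is optimal, strategyproof, and computationally credible.

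(b) Suppose $n\ge2$ and every $D_i$ equals a distribution $D_0$ whose density is continuous on $V$. If $f(n+1,D_0)<\kappa(D_0)$, then $\mathrm{DRA}(f)$ is not computationally credible.

## 4 DRA is Credible for MHR Distributions

Assume the hypotheses of Theorem 3.1, and fix a safe, reasonable deviation. Concealing may increase a buyer's payment, but it never increases her payment minus her virtual surplus.

**Lemma 4.1.** For every buyer $i$, in every realization,
$$p_i-\varphi_i(v_i)\,x_i\ \le\ p_i^\circ-\varphi_i(v_i)\,x_i^\circ .$$

*Proof.* Concealing removes rivals, so it cannot turn a win into a loss or raise the price. Fines only lower $p_i$. Hence the inequality holds if $x_i=x_i^\circ$.

Otherwise $x_i=1$ and $x_i^\circ=p_i^\circ=0$. The buyer wins only because something was concealed, so she collects a fine. Then $p_i\le v_i-r_i\le\varphi_i(v_i)$ by Observation 2.1(b). ∎

*Proof of Theorem 3.1.* By Observation 3.1, the right side of Lemma 4.1 is almost surely $(\beta_i-\varphi_i(v_i))\cdot I(v_i>\beta_i)$, where $\beta_i\ge r_i$ is independent of $v_i$. By Observation 2.1(a), this has mean zero.¹ Summing over buyers, and using that at most one of them gets the item,
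$$\mathbb E\Big[\sum_i p_i\Big]\ \le\ \mathbb E\Big[\sum_i\varphi_i(v_i)\,x_i\Big]\ \le\ \mathbb E\big[\max\{0,\varphi_1(v_1),\dots,\varphi_n(v_n)\}\big].$$
The honest auctioneer conceals nothing and sells to the highest positive virtual value, so for him both inequalities are equalities. This proves credibility. Observation 3.2 gives the other two properties. ∎

¹ We read the expression as $0$ when $\beta_i=\infty$. It is integrable, because $\beta_i$ and $\varphi_i(v_i)$ both lie in $[0,v_i]$ when $v_i>\beta_i$.

Ferreira and Weinberg note that their theorem survives if malleability lets the auctioneer show buyer $i$ commitments to functions of the *other* buyers' bids. The proof above covers this case too. Count such an entry as tied to the resulting bid. Then $\beta_i$ is still independent of $v_i$, and nothing else changes.

## 5 Extensions and Limitations Beyond MHR

Section 4 used the MHR assumption and the size of the fine together, in the last line of Lemma 4.1. We now show that this line is exactly what is needed. The deviation in part (b) is the one from [FW20, Theorem 4.4], except that the fake bid exceeds the best real rival by a small amount instead of by the fine.

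*Proof of Theorem 3.2.* (a) A winner has $\varphi_i(v_i)>0$. So the last line of Lemma 4.1 can be replaced by $p_i\le v_i-\kappa(D_i)\le\varphi_i(v_i)$. The rest of Section 4 is unchanged.

(b) Let $k:=f(n+1,D_0)$. Choose $t_0\in V$ with $\varphi(t_0)>0$ and $1-F(t_0)>k\,g(t_0)$. Define
$$G_\delta(t):=\delta\,\big(1-F(t+\delta)\big)-k\,\big(F(t+\delta)-F(t)\big).$$
As $\delta\downarrow0$, the ratio $G_\delta(t_0)/\delta$ tends to $1-F(t_0)-k\,g(t_0)>0$. So we can fix $\delta>0$ with $G_\delta(t_0)>0$. By continuity, $G_\delta$ and $\varphi$ are both positive on an open interval $J\subseteq V$ containing $t_0$. In particular, $t+\delta\in V$ for all $t\in J$.

The auctioneer treats buyers $2,\dots,n$ honestly, but collects their bids before sending buyer $1$ her list. Let $t$ be the highest of these bids. If $t\notin J$, he treats buyer $1$ honestly too. If $t\in J$, he adds to her list one fake commitment to $t+\delta$, labeled with $D_0$. He conceals it exactly when $t<v_1<t+\delta$. Apart from ties, which have probability zero and in which he reveals, the winner is the same as in the honest auction. Every buyer sees a valid execution, so the deviation is safe and reasonable.

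Given $t\in J$, he gains $\delta$ over honest play when $v_1>t+\delta$. He loses $k$ when $t<v_1<t+\delta$, and nothing changes when $v_1<t$. His conditional expected gain is therefore $G_\delta(t)>0$. The event $t\in J$ has positive probability, so the deviation is profitable. ∎

Three cases illustrate Theorem 3.2.

- If $D_0$ is MHR with a continuous density and $r(D_0)\in V$, then $\kappa(D_0)=r(D_0)$. So for two or more i.i.d. buyers, no smaller constant fine works for any such distribution (compare the lower bound in [GZ25]).
- The hazard rate $(1+t)/(1+2t)$ on $(0,\infty)$ is decreasing, so this distribution is not MHR. It has finite mean, strictly increasing $\varphi$, and $\kappa=2$. A fine of $2$ therefore suffices for any number of buyers.
- The Pareto distribution with $\varphi(t)=\alpha t$ on $(1,\infty)$, where $0<\alpha<1$, has $\kappa=\infty$. No fine suffices for two or more such buyers, as first shown in [FW20, Theorem 4.4].

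## References

[AL20] M. Akbarpour and S. Li. Credible auctions: A trilemma. *Econometrica*, 88(2):425–467, 2020.

[CFK24] T. Chitra, M. V. X. Ferreira, and K. Kulkarni. Credible, optimal auctions via public broadcast. In *Advances in Financial Technologies (AFT)*, LIPIcs 316, article 19, 2024. arXiv:2301.12532.

[EFW22] M. Essaidi, M. V. X. Ferreira, and S. M. Weinberg. Credible, strategyproof, optimal, and bounded expected-round single-item auctions for all distributions. In *Innovations in Theoretical Computer Science (ITCS)*, LIPIcs 215, 66:1–66:19, 2022.

[FW20] M. V. X. Ferreira and S. M. Weinberg. Credible, truthful, and two-round (optimal) auctions via cryptographic commitments. In *ACM Conference on Economics and Computation (EC)*, 2020. arXiv:2004.01598.

[GZ25] A. Ganesh and Q. Zhang. Truthful, credible, and optimal auctions for matroids via blockchains and commitments. arXiv:2507.04592, 2025.

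[Har13] J. D. Hartline. *Mechanism Design and Approximation*. Book draft, 2013.

[Mye81] R. B. Myerson. Optimal auction design. *Mathematics of Operations Research*, 6(1):58–73, 1981.
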